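# On the Optimality of Multi-View Active Learning and the Limits of Combining It with Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhou (2008) showed that, under α-*expansion* and a *non-degradation* condition, multi-view active learning reaches error ε with $O(V\alpha^{-2}\log\frac1\alpha\log\frac1\epsilon)$ labels in $O(\alpha^{-1}\log\frac1\epsilon)$ rounds, where $V$ is the VC-dimension. We first prove that, if injective one-way functions secure against circuits exist, this label bound is optimal up to a constant among all efficient learners. The number of rounds is also optimal, even for learners allowed $\epsilon^{-0.99}$ labels. These results hold for $V^{-1/2}\le\alpha\le\frac1{10}$ and sufficiently small inverse-polynomial ε, on problems where non-degradation holds with probability $1-o(1)$. We then locate the point at which semi-supervised learning starts to help. For batches of $m$ labels, our lower bound $\Omega(m\alpha^{-1}\log\frac1\epsilon)$ holds whenever the permitted degradation rate is at least $m^{-1+\eta}$, for a constant $\eta>0$. If the rate is at most $m^{-1-\eta}$ and $\alpha\ge m^{-\eta/8}$, an efficient combination with semi-supervised learning needs only $O(m\log\frac1\epsilon)$ labels.

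## 1. Introduction

Labels usually cost much more than unlabeled examples. *Semi-supervised learning* saves labels by inferring some of them, and *active learning* saves labels by choosing which ones to request. Both apply naturally when each example has two *views*, either of which determines its label. In co-training (Blum & Mitchell, 1998) the two views label examples for each other. In co-testing (Muslea et al., 2006) the user labels the *contention points*, on which the views disagree.

For a single view, the minimax sample complexity of active learning is well understood (Hanneke & Yang, 2015). For two views, Wang and Zhou (2008) analyzed co-testing under the expansion assumption of Balcan et al. (2005). They also assumed that retraining spoils few examples on which both views were right: the spoiled mass is at most $\beta=\alpha/16$ times the mass of the contention points. They proved that $O(\alpha^{-1}\log\frac1\epsilon)$ batches of $m=\Theta(V\alpha^{-1}\log\frac1\alpha)$ labels suffice. Under an additional Lipschitz assumption they argued that semi-supervised learning saves more labels, without giving a bound of smaller order. Wang and Zhou (2010) extended the upper bound to noisy labels. We know of no matching lower bound under the assumptions of either paper.

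Such a lower bound has to be computational. An unbounded learner can search for two hypotheses that agree on a large unlabeled sample. By expansion, each is close to the target or to its negation, and one label tells which (cf. Balcan & Blum, 2010). For linear separators under stronger assumptions on the views, one label even suffices in polynomial time (Balcan & Blum, 2010; Blum & Mansour, 2017). One might therefore expect a better use of unlabeled data to beat co-testing in general.

In this paper we show that it cannot, assuming injective one-way functions. We construct problems that are α-expanding, satisfy non-degradation with probability $1-o(1)$, and have an efficient consistency algorithm in each view. For $V^{-1/2}\le\alpha\le\frac1{10}$ and sufficiently small inverse-polynomial ε, every efficient learner needs as many labels on them as co-testing, up to a constant. Unless it uses more than $\epsilon^{-0.99}$ labels, it also needs as many rounds, up to a constant. This holds even if the learner knows the distribution, makes membership queries and outputs an arbitrary circuit.

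We then show that the degradation rate has a threshold at $\beta=m^{-1\pm o(1)}$. Above it the lower bound applies. Below it, for α not too small, semi-supervised learning removes the factor $1/\alpha$.

Our construction uses several earlier ideas. Decatur et al. (1999) and Servedio (2000) encoded cryptographic secrets in labeled examples to force efficient learners to use more data, and Blanc et al. (2025) obtained such gaps from worst-case hardness. Blum (1994) used a chain of secrets that can be followed in only one direction to separate PAC learning from mistake-bound learning. The new difficulty is that expansion must hold for *all* pairs of hypotheses, that consistent hypotheses must be easy to find, and that non-degradation makes most of the queried labels predictable.

Section 2 gives preliminaries. Section 3 proves the lower bound, Section 4 studies the combination with semi-supervised learning, and Section 5 concludes.

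## 2. Preliminaries

Let $\mathcal H_1,\mathcal H_2$ be classes of $\{-1,1\}$-valued functions on the views $X_1,X_2$, and let $V$ be the larger of their VC-dimensions. A *task* consists of a distribution $\mathbb D$ on $X_1\times X_2$ and targets $c_j\in\mathcal H_j$ that agree on its support. For a pair $(h_1,h_2)$, let $R$ be the set where both are right, $W$ the set where both are wrong, and $Q$ the contention set.

We let $V\to\infty$. The batch size $m$, the label budget $M$, $1/\alpha$, $1/\epsilon$ and all description lengths are bounded by polynomials in $V$. *Efficient* means computable by randomized circuits of polynomial size. Constants hidden in $O$ and $\Omega$ depend at most on the constants called η and γ below. They do not depend on α or on the degrees of the polynomials.

A *problem* specifies, for each $V$, two classes of efficiently evaluable hypotheses, a set of tasks, and two efficient *consistency algorithms* $A_1,A_2$. Given any labeled sample, $A_j$ returns a consistent member of $\mathcal H_j$ or reports that none exists. A learner may depend on the problem but not on the task. A *round* is a set of label queries submitted together.

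Table 1 recalls the algorithm of Wang and Zhou (2008). As in their proof, each batch is drawn independently from the indicated distribution.

> Query $m$ examples drawn from $\mathbb D$ to form the labeled set $\mathcal L$.
>
> **Iterate** $i=0,1,\dots$
> 1. Compute $h_j^i=A_j(\mathcal L)$ for $j=1,2$. Let $R_i,W_i,Q_i$ be the sets of this pair.
> 2. If $Pr(Q_i)=0$, stop. Otherwise query $m$ examples drawn from $\mathbb D$ conditioned on $Q_i$, and add them to $\mathcal L$.

*Table 1.* Paradigm 1: multi-view active learning with batch size $m$

**Definition 1** *A problem is α-expanding if $Pr(Q)\ge\alpha\min[Pr(R),Pr(W)]$ for every task and every pair in $\mathcal H_1\times\mathcal H_2$.*

**Definition 2** *A problem is $(m,\beta)$-non-degrading if on every task, with probability $1-o(1)$, Paradigm 1 with batch size $m$ satisfies*
$$Pr\big(R_i\cap\{h_j^{i+1}\ne c_j\}\big)\le\beta\,Pr(Q_i)\qquad\text{for all } i \text{ and } j. \tag{1}$$

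With $\beta=\alpha/16$, Eq. 1 is Eq. 2 of Wang and Zhou (2008), who assume it outright. Allowing it to fail with probability $o(1)$ adds only $o(1)$ to the failure probability of their theorem.

By Sauer's lemma the contention sets have VC-dimension at most $10V$. We use the standard uniform convergence bound in the following form (Anthony & Bartlett, 1999).

**Lemma 1** *There is a constant $C_0\ge1$ such that, for any family of sets of VC-dimension at most $10V$ and any $m\ge C_0V$ i.i.d. examples, with probability at least $1-e^{-V}$ every set has empirical frequency within $\frac1{16}$ of its probability.*

Write $p_i=Pr(Q_i)$ and $e_i=1-Pr(R_i)$. Both $h_1^i$ and $h_2^i$ have error at most $e_i$. The next lemma is the argument of Wang and Zhou (2008) with $m$ and β left free.

**Lemma 2** *Let $\alpha\le1$, $\beta\le\frac1{16}$, $m\ge C_0V$ and $s=\lceil3\alpha^{-1}\ln\frac1\epsilon\rceil$. On an α-expanding, $(m,\beta)$-non-degrading problem, with probability $1-o(1)$, Paradigm 1 satisfies the following up to round $s$:*
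$$e_0\le\tfrac18,\qquad \alpha e_i/2\le p_i\le e_i,\qquad e_{i+1}\le(1-3\alpha/8)e_i .$$
*In particular it reaches error ε by round $s$, using $O(m\alpha^{-1}\log\frac1\epsilon)$ labels.*

**Proof.** Apply Lemma 1 to the error sets in each view and each batch. This gives $e_0\le\frac18$ and $Pr(Q_i\setminus R_{i+1})\le p_i/8$. If $e_i\le\frac18$, expansion gives $p_i\ge\alpha(e_i-p_i)$, so $p_i\ge\alpha e_i/2$. By Eq. 1,
$$e_{i+1}\le(e_i-p_i)+p_i/8+2\beta p_i\le e_i-3p_i/4 .$$
The claims follow by induction. □

From now on, one-way functions are secure against polynomial-size circuits. We use a standard consequence of Goldreich and Levin (1989) and Håstad et al. (1999).

**Lemma 3** *If injective one-way functions exist, there are polynomial-time maps $\Phi$ and $G$ on $\{0,1\}^t$ with the following properties. The map $\Phi$ is injective, and $G$ has any prescribed polynomial output length. For independent uniform $K$ and $U$, efficient tests distinguish $(\Phi(K),G(K))$ from $(\Phi(K),U)$ with advantage $t^{-\omega(1)}$.*

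To obtain these maps from an injective one-way function $f$, split $K$ into $\kappa=\lfloor\sqrt{t/2}\rfloor$ pairs $(x,y)$ of κ-bit strings. The map Φ outputs all $(f(x),y)$ and the unused bits. The map $G$ applies a pseudorandom generator to the κ inner products $\langle x,y\rangle \bmod 2$.

## 3. Sample Complexity of Efficient Multi-View Active Learning

Eq. 1 limits how many new contention points can come from $R_i$. The other new ones come from $W_i$, and their labels are known: each is the opposite of the earlier common prediction. We make labels necessary by hiding information in the rare exceptions. The exceptions in one contention set will encode a key that locates the next contention set.

**Theorem 1** *Assume that injective one-way functions exist, and fix $\eta\in(0,1)$. Let $\alpha\le\frac1{10}$, $V\le m\le M$ and $m^{-1+\eta}\le\beta\le\frac1{16}$, and let $1\le r\le V^{1-\eta}$ be an integer. There is a problem of VC-dimension $V$ with the following properties.*

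*(a) It is α-expanding.*

*(b) It is $(m',\beta)$-non-degrading for every $m'$ with $m\le m'\le M$.*

*(c) Suppose an efficient learner uses at most $M$ labels, and uses either at most $rm/500$ labels or at most $r$ rounds. Then on some task, with probability $1-o(1)$, its error exceeds*
$$\frac{(1-5\alpha)^{r+1}}{Mm^2}.$$
*This holds even if the learner is given $\mathbb D$ and may query any point of its support.*

Throughout the section we set
$$L=r+2,\qquad t=\lfloor2^{-18}\min[V/L,\ \beta m]\rfloor,\qquad n=10t,\qquad\rho=1-5\alpha .$$
Let $k$ be the largest power of two with $2nk\le m$, and let $\mathbb F$ be the field with $k$ elements. Let $J$ be the power of two in $[MV,2MV)$, and put $q=Jk$. For large $V$,
$$t\ge V^{\eta/2},\qquad kt>m/40,\qquad k>2^{12}/\beta,\qquad 4q<Mm^2. \tag{2}$$

We need two more lemmas. A random word in $\mathbb F^n$ is *$t$-wise uniform* if any $t$ of its coordinates are independent and uniform. The first lemma is the usual secret sharing from a random linear code (cf. Chen et al., 2007).

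**Lemma 4** *There is a linear map $E:\mathbb F^t\times\mathbb F^{2t}\to\mathbb F^n$ such that any $n/2$ coordinates of $E(K,w)$ determine $(K,w)$, and $E(K,w)$ is $t$-wise uniform for fixed $K$ and uniform $w$.*

**Proof.** Take a random $n\times3t$ matrix. Some $5t$ rows have a common nonzero kernel vector with probability at most $2^nk^{3t}k^{-5t}$. Some $t$ rows of the last $2t$ columns are dependent with probability at most $2^nk^tk^{-2t}$. Since $k\ge2^{12}$, the sum is less than 1. □

We fix such a map and build it into our circuits. The second lemma adapts the inclusion–exclusion argument of Even et al. (1992) to adaptive tests.

**Lemma 5** *Let an algorithm make at most $N=\lfloor kt/12\rfloor$ adaptive tests of the form "$b_\nu=y$?". Its acceptance probabilities on a $t$-wise uniform $b\in\mathbb F^n$ and on a uniform $b$ differ by at most $2^{-t}$.*

**Proof.** We may assume that the algorithm is deterministic, never repeats a test, and never tests a coordinate already confirmed. Cut its decision tree at the $t$-th "yes". At most $N^j/j!$ leaves have $j$ answers "yes".

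Such a leaf requires $j$ equalities, which have probability $k^{-j}$ under both distributions. It also requires every other coordinate ν to avoid a set $S_\nu$, where $\sum|S_\nu|\le N$. Given the equalities, those coordinates are $(t-j)$-wise uniform.

For $j<t$, the Bonferroni inequalities place both probabilities of avoidance between the same two partial sums, of orders $t-j-1$ and $t-j$. These sums differ by at most $(N/k)^{t-j}/(t-j)!$. For $j=t$, the leaf contributes between $0$ and $k^{-t}$ to either acceptance probability. The total difference is thus at most
$$\sum_{j=0}^t\frac{(N/k)^t}{j!\,(t-j)!}=\frac{(2N/k)^t}{t!}\le\Big(\frac e6\Big)^t\le2^{-t}.\qquad\square$$

**Proof of Theorem 1.** We define the problem, give its consistency algorithms, and then verify (a), (b) and (c).

*The tasks.* Choose a key $K_L\in\{0,1\}^t\subseteq\mathbb F^t$. For $\ell=L,\dots,1$, write
$$G(K_\ell)=(K_{\ell-1},u^\ell,w^\ell)\in\{0,1\}^t\times[J]^n\times\mathbb F^{2t},$$
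and put $w^{L+1}=0$. Define
$$a^\ell_\nu=\big(u^\ell_\nu,\ E(K_\ell,0)_\nu\big)\quad(\ell\le L,\ \nu\le n),\qquad b^\ell=E(K_{\ell+1},w^{\ell+2})\quad(\ell<L).$$
The *tag* is $z=(K_1,\Phi(K_2),\dots,\Phi(K_L))$. It determines all keys, and it allows a candidate for any key to be checked efficiently. From $K_\ell$ one can compute $a^1,\dots,a^\ell$ and $b^1,\dots,b^{\ell-2}$. From $K_L$ one can compute everything.

In either view, a point is a tuple $(z,\ell,\nu,a,y)$. It consists of a tag of the above form, a *level* $\ell\in[L]$, a *row* $\nu\in[n]$, a *column* $a\in[J]\times\mathbb F$ and a *slot* $y\in\mathbb F$. The $k$ points that differ only in their slot form a *cell*, so each row has $q$ cells.

The cell in column $a^\ell_\nu$ is the *true cell* of its row. For $\ell<L$, its point with slot $b^\ell_\nu$ is a *hole*. The target $c_z$ is positive exactly on the true cells with their holes removed.

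The distribution $\mathbb D_z$ uses the tag $z$. It picks level $\ell<L$ with probability $5\alpha\rho^{\ell-1}$ and level $L$ with probability $\rho^{L-1}$. It picks the row, column and slot uniformly, and shows the resulting point in both views.

Let $\mu_\ell$ be the mass of the true cells of level ℓ, with $\mu_\ell=0$ for $\ell\le0$. Put $T_\ell=\sum_{\ell'\ge\ell}\mu_{\ell'}$. For $1\le\ell\le L$,
$$T_\ell=\rho^{\ell-1}/q,\qquad\mu_\ell\ge5\alpha T_\ell. \tag{3}$$

*The hypothesis classes.* A *pattern* gives the positive set in each of the $nL$ rows. This set is empty or is one cell with at most one point removed. On level $L$ no point may be removed. A pattern has *depth* $d\in\{0,\dots,L+1\}$ for the tag $z$ if:

1. it equals $c_z$ on all levels $\le d-3$, and on all levels if $d=L+1$;
2. every row of every level $\le d-1$ uses its true cell;
3. no row of level $d$ is empty;
4. fewer than $n/2$ rows of level $d+1$ are nonempty.

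Conditions on nonexistent levels are void. The target $c_z$ has both depth $L$ and depth $L+1$.

The *default* label is $-1$ in view 1 and $+1$ in view 2. A member of $\mathcal H_1$ follows a pattern of even depth on one tag and gives the default label on all other tags. A member of $\mathcal H_2$ is defined in the same way with odd depth. Each class also contains its constant default function. Thus both classes contain a hypothesis equal to $c_z$ on the support of $\mathbb D_z$.

A shattered set lies within one tag, since it can be given only non-default labels. It has at most two points in any row. Indeed, among three points of one cell it is impossible to make exactly one positive. If two of three points lie in different cells of the row, it is impossible to make exactly these two positive.

Both VC-dimensions are therefore at most $2nL\le V$. We add freely labeled points of probability zero to make the maximum exactly $V$, and ignore them below. When $\beta m\ge V$, as for the parameters of Wang and Zhou (2008), this changes the dimension only by a constant factor, because the patterns of depth 0 already shatter $n(L-1)$ points.

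*The consistency algorithms.* If all labels in the sample are default, $A_j$ returns the constant function. If non-default labels occur under two tags, it rejects. Otherwise it keeps only the examples with the one relevant tag $z$.

It first builds a *proposal*, which serves only to break ties. It starts with $\ell=1$ and the key $K_1$ from the tag. While $\ell<L$ and at least $n/2$ true cells of level ℓ contain a negative example, it takes one such example from each of $n/2$ cells. It reads their slots as coordinates of a word $E(K,w)$ and solves for $(K,w)$. If a solution exists and $K$ passes the check for $K_{\ell+1}$, it records this word as the holes of level ℓ and increases ℓ. Otherwise it stops. The proposal consists of the true cells minus the recorded holes on the levels before ℓ, the whole true cells on level ℓ, and nothing else.

Call a level *heavy* if at least $n/2$ of its rows contain a positive example. Nonexistent levels are not heavy. The algorithm continues in three steps.

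1. Let $d\ge0$ be the least integer of the parity of view $j$ for which level $d+1$ is not heavy.
2. If $d\ge2$, then level $d-1$ is heavy. Take positive examples from $n/2$ of its rows and read the second components of their columns as coordinates of $E(K,0)$. Reject unless this yields a $K$ that passes the check for $K_{d-1}$.
3. Conditions 1–3 are now explicit constraints on individual rows. In each row of the levels $\le d$, choose a set that meets them and fits the sample, preferring that of the proposal. On later levels, leave rows without positive examples empty, and choose any fitting set in the other rows. Reject if some row has no valid choice.

Each row has polynomially many choices, so $A_j$ is efficient. Any output has depth $d$ and fits the sample.

Conversely, suppose a pattern of depth $d^*$ and of the right parity fits the sample. Then $d\le d^*$ by condition 4. By condition 2, the positive examples of level $d-1$ lie in true cells, so step 2 succeeds. The rows of this pattern also satisfy conditions 1–3 for $d$, so step 3 succeeds.

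*Proof of (a).* We show that $Pr(Q)\ge\alpha Pr(W)$ for every pair. On the support of $\mathbb D_z$, a hypothesis with another tag is constant. The constant $-1$ is a pattern of depth 0. If $h_2$ is the constant $+1$, then $Pr(Q)\ge1-1/q\ge\frac12\ge Pr(W)$.

It remains to consider two patterns. Their depths have different parities, so we may call them $d<d'$. If $d'=L+1$, one pattern is the target and $Pr(W)=0$.

Otherwise, on level $d+1$ the deeper pattern has no empty row, while the other has more than $n/2$ empty rows. By Eq. 3,
$$Pr(Q)\ge\tfrac12\big(1-\tfrac1k\big)\,5\alpha T_{d+1}.$$
The deeper pattern makes no error on levels $\le d-2$. It errs on at most two points per row on levels $d-1$ and $d$, and on at most two cells per row afterwards. Since $\rho\ge\frac12$, we have $\mu_{d-1}+\mu_d\le3T_{d+1}$. Hence
$$Pr(W)\le\big(2+\tfrac6k\big)T_{d+1}.$$
The ratio of the two bounds is $5\alpha(k-1)/(4k+12)\ge\alpha$.

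*Proof of (b).* Let $g_i$ equal $c_z$ on levels $\le i$ and be empty afterwards. For $i<L$, let $g_i^+$ be $g_i$ together with the whole true cells of level $i+1$. Put $g_L^+=c_z$. We claim that with probability $1-o(1)$,
$$\{h_1^i,h_2^i\}=\{g_i,g_i^+\}\qquad(0\le i\le L).$$

The initial batch misses all true cells except with probability $M/q=o(1)$. If the claim holds in round $i<L$, the next batch is uniform on the true cells of level $i+1$. Call this batch *good* if it makes the level heavy and, when $i+1<L$, contains at least $n/2$ distinct holes. By a union bound over sets of $n/2$ rows, each requirement fails with probability at most
$$2^n\big(1-\tfrac1{2k}\big)^{2nk}\le(2/e)^n .$$

Suppose the initial batch misses all true cells and the next $i$ batches are good. Then exactly the levels $1,\dots,i$ are heavy, so step 1 selects the depths $i$ and $i+1$. The proposal is $g_i^+$. Both $g_i$ and $g_i^+$ fit the sample, so they are the outputs. The claim follows by induction.

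The only points of $R_i$ misclassified in round $i+1$ are the holes of level $i+2$. They exist only if $i+2<L$, and then their mass is
$$\mu_{i+2}/k\le\beta\mu_{i+1}=\beta\,Pr(Q_i).$$
In round $L$ both hypotheses equal the target and the run stops. This proves (b).

*Proof of (c).* Choose $K_L$ uniformly and give the learner the tag $z$, which describes $\mathbb D_z$. Call a query in row ν of level ℓ a *hit* if the first component of its column is $u^\ell_\nu$. A query that is not a hit has label $-1$.

Extend the learner by one query, in an extra round. Evaluate its output once on every point of level $L$. Then pick a random row of that level, and query a cell of the row with the most positive predictions.

If the selected cell of a row is not its true cell, the classifier makes at least $k$ mistakes in that row. Each point of level $L$ has mass $\mu_L/(nk)$. So if the classifier, which may be randomized, has error at most $\mu_L/4$, the extra query is a hit with probability at least $\frac34$. By Eqs. 2 and 3, $\mu_L/4>\rho^{r+1}/(Mm^2)$. It therefore suffices to show that the extra query is a hit with probability $o(1)$.

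Consider two kinds of experiment with the extended learner, each limited to $M+1$ queries.

- In $\mathsf S_\lambda$, for $1\le\lambda\le L-2$, queries on levels $\le\lambda$ are answered correctly and all others are answered $-1$. The run is stopped before any $(N+1)$-th query on level λ.
- In $\mathsf S'_\lambda$, for $1\le\lambda\le L-1$, queries on levels $<\lambda$ are answered correctly and all others are answered $-1$.

An experiment *succeeds* if some query on a level greater than λ is a hit. We claim that each experiment succeeds with probability at most
$$(M+1)/J+V^{-\omega(1)}. \tag{4}$$

The outcome of $\mathsf S_\lambda$ can be computed efficiently from
$$\big(\Phi(K_\ell),u^\ell\big)_{\ell>\lambda},\qquad K_\lambda,\qquad w^{\lambda+1},\qquad b^\lambda=E(K_{\lambda+1},w^{\lambda+2}).$$
We change these inputs in three stages.

First, for $\ell=L,\dots,\lambda+2$ in turn, replace $G(K_\ell)$ by a uniform string. At each step $K_\ell$ is uniform and is used only through $\Phi(K_\ell)$ and $G(K_\ell)$. By Lemma 3, the success probability changes by $V^{-\omega(1)}$.

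Second, $w^{\lambda+2}$ is now uniform and is used only in $b^\lambda$. Given all the other inputs, $b^\lambda$ is therefore $t$-wise uniform. The experiment accesses it through at most $N$ equality tests. By Lemma 5 we may replace it by an independent uniform word, at a cost of $2^{-t}$.

Third, $K_{\lambda+1}$ is now used only through $\Phi(K_{\lambda+1})$ and $G(K_{\lambda+1})$. Replace the latter by a uniform string, again by Lemma 3.

After these changes $u^{\lambda+1},\dots,u^L$ are uniform and independent of everything the learner sees. Each query on these levels is a hit with probability $1/J$, which gives Eq. 4. The experiment $\mathsf S'_\lambda$ does not use $b^\lambda$, so the same argument applies without the second stage. The bounds are uniform in ℓ and λ because the tests in Lemma 3 are circuits.

Now couple the real run with all the experiments by using the same keys and coins. Suppose that the extra query of the real run is a hit.

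If the learner uses at most $rm/500$ labels, some level $\lambda\le r$ receives at most $m/500$ queries. By Eq. 2 it receives at most $N$. Then $\mathsf S_\lambda$ agrees with the real run until the first hit on a level greater than λ, so it succeeds.

If the learner uses at most $r$ rounds, the extra query is a hit on level $r+2$ in a round numbered at most $r+1$. Let λ be the first round that contains a hit on a level greater than the number of the round. Earlier rounds contain no hit on a level $\ge\lambda$. Hence $\mathsf S'_\lambda$ answers them correctly, receives the same queries in round λ, and succeeds.

By Eq. 4, the extra query is a hit with probability at most $L(M+1)/J+V^{-\omega(1)}=o(1)$. Averaging over $K_L$ gives the required task. □

**Corollary 1** *Assume that injective one-way functions exist. Fix $\eta\in(0,1)$ and $\gamma\in(0,\frac12]$. Let $V^{-1/2}\le\alpha\le\frac1{10}$, $m\ge V$, $m^{-1+\eta}\le\beta\le\frac1{16}$ and $V^{-O(1)}\le\epsilon\le m^{-4/\gamma}$. There is an α-expanding, $(m,\beta)$-non-degrading problem on which every efficient learner that reaches error ε with constant probability on all tasks needs*
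$$\Omega\big(m\,\alpha^{-1}\log\tfrac1\epsilon\big)\ \text{labels}.$$
*If the learner uses at most $\epsilon^{-(1-\gamma)}$ labels, it also needs $\Omega(\alpha^{-1}\log\frac1\epsilon)$ rounds.*

**Proof.** Take $M=\lfloor\epsilon^{-(1-\gamma)}\rfloor$ and $r+1=\lfloor\frac{\gamma}{14\alpha}\ln\frac1\epsilon\rfloor$. For large $V$ we have $1\le r\le V^{2/3}$ and $rm\le M$. Apply Theorem 1 with $\min[\eta,\frac13]$ in place of η. Since $1-5\alpha\ge e^{-7\alpha}$, we have $(1-5\alpha)^{r+1}\ge\epsilon^{\gamma/2}$. Also $Mm^2\le\epsilon^{-1+\gamma/2}$. So the bound in (c) is at least ε. □

Now take $\beta=\alpha/16$ and the batch size $m=\Theta(V\alpha^{-1}\log\frac1\alpha)$ of Wang and Zhou (2008), at constant confidence. Then $\beta m\ge V$, and Corollary 1 gives
$$\Omega\Big(\frac V{\alpha^2}\log\frac1\alpha\,\log\frac1\epsilon\Big).$$
This matches their Theorem 1, including the factor $\log\frac1\alpha$.

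Within this range of parameters, a better bound for efficient learners needs a different assumption. Assuming Eq. 1 for a smaller batch size $m\ge C_0V$ is one option. As long as $\beta\ge m^{-1+\eta}$, Lemma 2 and Corollary 1 show that the worst-case sample complexity is then $\Theta(m\alpha^{-1}\log\frac1\epsilon)$.

## 4. Sample Complexity of the Combination with Semi-Supervised Learning

Corollary 1 covers every efficient use of unlabeled data, but it requires $\beta\ge m^{-1+\eta}$. We now show that the exponent $-1$ is the right one. When β is well below $1/m$, a batch is unlikely to contain any recently spoiled example. The learner can then label new contention points itself, by reversing the earlier common prediction.

Old predictions become unreliable when the contention set has shrunk a great deal, since a small spoiled set may then fill much of it. The algorithm in Table 2 therefore keeps a checkpoint τ and ignores predictions made before it.

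> Put $\Lambda=m^{\eta/2}$, $s=\lceil3\alpha^{-1}\ln\frac1\epsilon\rceil$ and $\tau=0$. Query $m$ examples drawn from $\mathbb D$ to form $\mathcal L$.
>
> **Iterate** $i=0,1,\dots,s$
> 1. Compute $h_j^i=A_j(\mathcal L)$ for $j=1,2$.
> 2. Use unlabeled examples to find $\hat p_i$ with $p_i\le\hat p_i\le p_i+\alpha\epsilon/8$. If $\hat p_i\le\alpha\epsilon/2$ or $i=s$, stop and **output** $h_1^i$.
> 3. If $\hat p_{i'}>\Lambda\hat p_i$ for some $i'\in[\tau,i)$, set $\tau=i$.
> 4. Draw $m$ examples from $\mathbb D$ conditioned on $Q_i$. Query those that lie in $P_i=Q_\tau\cap\dots\cap Q_i$. Give each other example $x$ the label $-h_1^{i'}(x_1)$, where $i'\in[\tau,i)$ is the last index with $x\notin Q_{i'}$. Add all $m$ examples to $\mathcal L$.

*Table 2.* Multi-view active learning with self-labeled contention points

**Theorem 2** *Fix $\eta\in(0,1)$. Let $m\ge C_0V$, $\beta\le m^{-1-\eta}$, $m^{-\eta/8}\le\alpha\le1$ and $V^{-O(1)}\le\epsilon\le1/m$. On every α-expanding, $(m,\beta)$-non-degrading problem, the algorithm in Table 2 is efficient. With probability $1-o(1)$ it reaches error ε using $O(m\log\frac1\epsilon)$ labels.*

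**Proof.** We analyze an ideal run, which makes queries by the same rule but always adds true labels to $\mathcal L$. This is a run of Paradigm 1, so Eq. 1 and Lemma 2 hold with probability $1-o(1)$. The actual run coincides with it until the first wrong self-assigned label.

By Hoeffding's inequality, polynomially many unlabeled examples make all estimates in step 2 valid with probability $1-o(1)$. At an early stop, $e_i\le2p_i/\alpha\le\epsilon$. At round $s$, Lemma 2 gives $e_s\le\epsilon$.

In any round that draws a batch, $p_i>3\alpha\epsilon/8$. Thus rejection sampling is efficient and $\hat p_i\le2p_i$. After step 3 we have
$$p_{i'}\le2\Lambda p_i\qquad(\tau\le i'\le i). \tag{5}$$
Note also that $s\le m^{\eta/5}$ for large $V$.

*All self-assigned labels are right.* A wrong label in round $i$ requires $x\in R_{i'}\cap Q_{i'+1}$ for some $i'\in[\tau,i)$. By Eqs. 1 and 5, each such set has mass at most $2\beta p_{i'}\le4\beta\Lambda p_i$. Whether these inequalities hold is determined before the batch is drawn. A union bound over at most $ms$ examples shows that a wrong label occurs, while they hold, with probability at most
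$$4\beta\Lambda ms^2\le4m^{-\eta/10}=o(1).$$

*There are few checkpoints.* Call the rounds with a common value of τ an *epoch*. Suppose a new epoch starts in round $i$ because of $i'$, and let τ be the old checkpoint. By Lemma 2, for large $V$,
$$e_i\le\frac{2p_i}\alpha\le\frac{4p_{i'}}{\alpha\Lambda}\le\frac{4e_\tau}{\alpha\Lambda}\le m^{-\eta/4}e_\tau .$$
Since $e_i>3\alpha\epsilon/8$ whenever a batch is drawn, there are $O(\log\frac1\epsilon/\log m)$ epochs.

*Each epoch uses few labels.* We use a shrinking argument of the kind familiar from disagreement-based active learning (Cohn et al., 1994; Hanneke, 2014). Divide the epoch into *phases*. If $P$ is the value of $P_i$ at the start of a phase, the next phase starts at the first round with $Pr(P_i)<\frac34Pr(P)$. We claim that with probability $1-o(1)$, every phase makes fewer than $2m$ queries.

Condition on the history at the start of a phase with $Pr(P)>0$. Each queried point is distributed as $\mathbb D$ conditioned on the current set $P_i\subseteq P$. Generate the first $m$ queried points as follows. Draw a candidate from $\mathbb D$ conditioned on $P$. Keep it if it lies in $P_i$, and otherwise replace it by a fresh draw conditioned on $P_i$. If the phase ends early, draw the remaining candidates anyway and count them as kept.

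The $m$ candidates are i.i.d., and each is kept with conditional probability at least $\frac34$. By the Azuma–Hoeffding inequality, at least $5m/8$ are kept, except with probability $e^{-m/32}$. By Lemma 1, except with probability $e^{-V}$, every contention set $Q$ with $Pr(Q\mid P)\ge\frac34$ contains at least $11m/16$ candidates. Every such set then contains a kept candidate.

Suppose the $m$-th query of the phase occurs in round $i$. Both hypotheses of round $i+1$ fit all queried points, so $Q_{i+1}$ contains no kept candidate. Hence $Pr(Q_{i+1}\mid P)<\frac34$, and the phase ends with round $i$. A union bound over at most $s$ phases proves the claim.

Finally, the probability that any query is made in a round with $Pr(P_i)<p_i/m^3$ is at most $s/m^2=o(1)$. In all other rounds, Eq. 5 gives
$$Pr(P_i)\ge\frac{Pr(P_\tau)}{2\Lambda m^3}.$$
So only the first $O(\log m)$ phases of an epoch make queries, and the epoch uses $O(m\log m)$ labels. Multiplying by the number of epochs and adding the initial batch gives $O(m\log\frac1\epsilon)$. □

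Theorem 2 needs no cryptographic assumption. Unlike Theorem 3 of Wang and Zhou (2008), it also needs no real-valued hypotheses or Lipschitz condition. To compare it with Corollary 1, let $m\ge C_0V$, $V^{-o(1)}\le\alpha\le\frac1{10}$ and $V^{-O(1)}\le\epsilon\le m^{-8}$. Assuming injective one-way functions, the worst-case sample complexity of efficient learning is
$$\Theta\big(m\,\alpha^{-1}\log\tfrac1\epsilon\big)\ \text{ if }\ m^{-1+\eta}\le\beta\le\tfrac1{16},\qquad\quad O\big(m\log\tfrac1\epsilon\big)\ \text{ if }\ \beta\le m^{-1-\eta}.$$
The parameters of Wang and Zhou (2008) fall in the first case.

## 5. Conclusion

Assuming injective one-way functions, we have shown that the label and round bounds of Wang and Zhou (2008) are optimal for efficient learners, for $V^{-1/2}\le\alpha\le\frac1{10}$ and sufficiently small inverse-polynomial ε. Under expansion and their non-degradation condition alone, semi-supervised learning therefore saves at most a constant factor in the worst case. It saves a factor of order $1/\alpha$ once the degradation rate is polynomially below $1/m$, provided α is not too small.

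Our hypothesis classes are built for the proof, and the two views differ only through these classes. It remains open whether the lower bound holds for natural classes or for constant ε, and whether the bound of Theorem 2 is optimal.
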